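\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Continuation with the Exponential Penalty Solves One-Dimensional $\ell_0$ Mean Filtering\\ up to a Factor $O(\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonconvex penalty in mean filtering can be kept mild enough for the program to stay convex. It can also be sharpened step by step toward the $\ell_0$ penalty, a heuristic known as continuation or graduated nonconvexity. We analyze this heuristic for the exponential penalty, started in the convex regime, with the scale halved at each stage. For every one-dimensional data vector of length $n$, and every inner solver that descends to a local minimizer, the final $\ell_0$ cost is within a factor $O(\log\log n)$ of the global minimum. This order is sharp over that class of solvers. Next, let the inner solver be reweighted $\ell_1$ mean filtering with a saddle-escape step, let the noise be Gaussian with variance $\sigma_w^2$, and let the price of a jump be a large constant times $\sigma_w^2\log n$. Suppose that each squared jump times the shorter adjacent segment length exceeds a constant times $\sigma_w^2\log n$, a condition of optimal order. Then, with high probability, every change point is localized and no false one is produced. On images, the same algorithm can miss the minimum by a factor polynomial in $n$. Randomly rounding the iterates restores an expected factor $O(\log n\log\log n)$ on every graph.
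\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ean} filtering is the task of recovering a piecewise constant signal from noisy samples. It underlies change point (CP) detection in time series and edge-preserving denoising of images. The most direct formulation adds to the squared error a fixed price for each jump. Its usual convex surrogate, $\ell_1$ mean filtering or total variation denoising, tends to insert false CPs between two jumps of the same sign. This is the stair-casing effect \cite{RW}.

To reduce it, Selesnick, Parekh, and Bayram \cite{SPB} and Malek-Mohammadi, Rojas, and Wahlberg \cite{MRW} use concave penalties whose curvature is small enough for the whole objective to stay convex. The main penalty of \cite{MRW} is $1-e^{-|z|/\sigma}$. It approaches the $\ell_0$ penalty as $\sigma\to0$, but convexity keeps $\sigma$ away from zero. One could continue past this limit, decreasing $\sigma$ and starting each minimization at the previous solution, as is done for compressed sensing in \cite{SCSA}. As \cite{MRW} points out, that procedure comes without a guarantee.

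The idea goes back to the graduated nonconvexity of Blake and Zisserman \cite{BZ}, who analyzed it for special signals such as an isolated step. It is widely used for piecewise constant reconstruction \cite{NNZC}, and reweighted $\ell_1$ filters are still being developed for CP detection \cite{GSC}. The general guarantees that we know require restricted eigenvalue conditions \cite{WLZ}, or assume that the objective is strongly convex near each of the successive minimizers \cite{HLS}. Neither is available here: two steps at neighboring central positions have correlation $1-O(1/n)$.

\subsection{Contribution}
We determine what continuation achieves with the penalty of \cite{MRW}, when it starts in the convex regime and $\sigma$ is halved at each stage.
\begin{enumerate}
\item For every one-dimensional input, any inner solver that descends to local minimizers ends within a factor $O(\log\log n)$ of the $\ell_0$ minimum. Some such solver loses this factor (Theorem~\ref{thm:chain}). On trees the factor is $O(\log n)$ (Proposition~\ref{prop:tree}).
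\item With the reweighting iteration of \cite{MRW} and a saddle-escape step, continuation removes stair-casing completely whenever every CP satisfies a signal-to-noise condition of optimal order (Theorem~\ref{thm:cp}). The tuning depends only on $n$ and the noise level.
\item On two-dimensional grids the same algorithm can lose a factor of order $n^{1/26}$ (Theorem~\ref{thm:grid}).
\item If the weights are computed from a randomly rounded iterate, the expected factor is $O(\log n\log\log n)$ on every graph (Theorem~\ref{thm:dither}).
\end{enumerate}

To our knowledge, no approximation factor was previously established for this procedure. The results are about continuation; other algorithms have better factors. Dynamic programming solves the one-dimensional $\ell_0$ problem exactly \cite{FKLW}, and $\alpha$-expansion gives a factor two on graphs for a finite set of levels \cite{BVZ,FG}. Detection under conditions of optimal order is known for exact $\ell_0$ minimization and for scan methods \cite{WYR,VFLR}. For $\ell_1$ mean filtering, \cite{LSRT} removes distant false CPs by post-processing, while the recovery conditions of \cite{MRW} involve the unknown minimizer itself.

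\subsection{Notations and Outline}
\emph{Notations}: Signals live on the $n\ge16$ vertices of a connected simple graph. $D$ is its edge difference operator, and $\|D\|$ is the spectral norm. On the \emph{chain}, $(Dx)_i=x_{i+1}-x_i$. We write $z=Dx$, $z'=Dx'$, and so on. A \emph{jump} of $x$ is an edge with $z_e\ne0$. A \emph{plateau} is a connected component left after deleting the jumps, and $\partial P$ is the set of jumps incident to a plateau $P$. The mean of a vector $v$ over $P$ is $v_P$. The letters $c$ and $C$ without subscripts denote positive absolute constants.

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} treats chains and trees, and Section~\ref{sec:images} treats images. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Description of the Algorithm}\label{sec:alg}

\subsection{Motivation}
Given data $y\in\mathbb R^n$ and a price $\beta>0$ per jump, we would like to minimize
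\[
F_0(x)=\tfrac12\|y-x\|^2+\beta\|Dx\|_0,\qquad \OPT=\min_xF_0(x).
\]
The surrogate of \cite{MRW}, with $\beta=n\lambda_\sigma$ in the notation used there, is
\[
F_\sigma(x)=\tfrac12\|y-x\|^2+\beta\sum_e\big(1-e^{-|z_e|/\sigma}\big)\le F_0(x).
\]
Since $1-e^{-|t|/\sigma}+t^2/(2\sigma^2)$ is convex in $t$, $F_\sigma$ is strictly convex when $\sigma^2>\beta\|D\|^2$. The iteration of \cite{MRW} is the weighted $\ell_1$ mean filter
\begin{equation}\label{eq:T}
\T_\sigma x=\argmin_v\ \tfrac12\|y-v\|^2+\sum_e c_e|(Dv)_e|,\qquad c_e=\frac\beta\sigma\,p_e,\quad p_e=e^{-|z_e|/\sigma}.
\end{equation}
We call $x$ \emph{stationary} if $\T_\sigma x=x$.

Simply choosing a small $\sigma$ does not work. On the chain, let $\beta=1$, $\sigma=(2n)^{-1/2}$, and $y=(1/(2\sigma),0,\dots,0)$. Started at zero, the iteration stops at the constant fit, which is a strict local minimizer. Its cost is $(n-1)/4$, whereas $\OPT\le1$.

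\subsection{The Core Idea}
Second-order conditions are known to restrict the jumps of local minimizers of nonconvex energies \cite{Nik}. For the exponential penalty, slope and curvature are proportional. The second-order condition therefore limits the total force that the penalty can exert on a plateau.

\begin{definition}
A stationary point of $F_\sigma$ is \emph{stable} if each of its plateaus satisfies
\begin{equation}\label{eq:stable}
|P|\ge\frac{\beta}{\sigma^2}\sum_{e\in\partial P}p_e .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:stable}
Every local minimizer of $F_\sigma$ is stable. Every plateau of a stable point satisfies $|x_P-y_P|\le\sigma$.
\end{lemma}

On the chain, \eqref{eq:stable} keeps jumps of size $O(\sigma)$ at mutual distances of order at least $\beta/\sigma^2$. Much larger jumps already pay almost the full price $\beta$, so halving $\sigma$ hardly affects them. Each stage thus acts on the data at one length scale, and the increases in cost can be added up over the scales.

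\subsection{The Continuation Method}
Let $\sigma_0$ be the smallest number of the form $2^k\sqrt\beta$, $k\in\mathbb Z$, with $\sigma_0^2>\beta\|D\|^2$. On the chain, $\sigma_0=2\sqrt\beta$. Put $\sigma_j=2^{-j}\sigma_0$, and let $J$ be the first index with $\sigma_J^2\le\beta/(2n)$. As $\|D\|^2\le n$, we have $J\le\log_2n+3$.

\begin{definition}
A \emph{descent run} is a sequence $x^0,\dots,x^J$ in which $x^0$ minimizes $F_{\sigma_0}$ and, for $j\ge1$, $x^j$ is stable for $F_{\sigma_j}$ with $F_{\sigma_j}(x^j)\le F_{\sigma_j}(x^{j-1})$.
\end{definition}

By Lemma~\ref{lem:stable}, this covers every inner solver that descends to a local minimizer. Algorithm~\ref{alg} is the instance built on \eqref{eq:T}.

\begin{algorithm}[h]
\caption{Continuation by reweighted $\ell_1$ mean filtering}\label{alg}
\begin{algorithmic}[1]
\STATE Let $x=x^0$ be the minimizer of the convex function $F_{\sigma_0}$.
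\FOR{$j=1,\dots,J$}
\STATE Replace $x$ by a limit point of the sequence $x,\ \T_{\sigma_j}x,\ \T_{\sigma_j}^2x,\dots$
\STATE If a plateau violates \eqref{eq:stable}, shift it by at most $10^{-6}\sigma_j$ so that $F_{\sigma_j}$ strictly decreases, and return to line 3.
\STATE Set $x^j=x$.
\ENDFOR
\STATE Output $x^J$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
The shift in line 4 always exists and is needed finitely many times. Algorithm~\ref{alg} produces a descent run.
\end{proposition}

\noindent\textbf{Remark 1.} The height $\beta$ of the penalty is held fixed, so its slope $\beta/\sigma$ at the origin doubles at each stage. This differs from the parametrization of \cite{MRW,SCSA}, which fixes the slope.

\noindent\textbf{Remark 2.} Line 3 is an exact limit. We do not bound the number of inner iterations.

\section{Theoretical Analysis}\label{sec:theory}
The first result is deterministic and assumes nothing about the data.

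\begin{theorem}\label{thm:chain}
Let the graph be the chain.
\begin{enumerate}
\item[(a)] For every $y$ and $\beta$, every descent run satisfies $F_0(x^J)\le C\log\log n\cdot\OPT$.
\item[(b)] For infinitely many $n$ there are data with $\OPT>0$ and a descent run consisting of local minimizers such that $F_0(x^J)\ge c\log\log n\cdot\OPT$.
\end{enumerate}
\end{theorem}

Thus $F_{\sigma_J}$ can have local minimizers that are worse than optimal by a factor of order $n$, but no descent run reaches them. The run in (b) is chosen adversarially. We do not know whether Algorithm~\ref{alg} itself achieves a constant factor. A shorter argument gives a weaker bound on all trees.

\begin{proposition}\label{prop:tree}
On a tree, every descent run satisfies $F_0(x^J)\le(16J+2)\,\OPT$.
\end{proposition}

Under noise, $\OPT$ is dominated by the noise energy, so an approximation factor says little about CPs. We now address them directly. Let $y=x^*+w$ on the chain, where $x^*$ has jumps at $t_1<\dots<t_K$. Put $t_0=0$, $t_{K+1}=n$, and
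\[
a_k=|z^*_{t_k}|,\qquad L_k=\min(t_k-t_{k-1},\,t_{k+1}-t_k).
\]

\begin{theorem}\label{thm:cp}
Let $\varepsilon=10^{-6}$. Assume that
\begin{align}
\Big|\sum_{i\in I}w_i\Big|&\le\varepsilon\sqrt{\beta|I|}\quad\text{for every interval }I,\label{eq:noise}\\
a_k^2L_k&\ge500\,\beta\quad\text{for every }k.\label{eq:snr}
\end{align}
Then the output of Algorithm~\ref{alg} has exactly $K$ jumps $\hat t_1<\dots<\hat t_K$, and
\[
|\hat t_k-t_k|\le\beta/a_k^2,\qquad |z^J_{\hat t_k}-z^*_{t_k}|\le a_k/25 .
\]
In particular, $\hat t_k=t_k$ whenever $a_k^2>\beta$. If the $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ and $\beta\ge6\varepsilon^{-2}\sigma_w^2\ln n$, then \eqref{eq:noise} holds with probability at least $1-1/n$.
\end{theorem}

\noindent\textbf{Remark 3.} For $\beta$ of order $\sigma_w^2\ln n$, \eqref{eq:snr} reads $a_k^2L_k\ge C\sigma_w^2\ln n$. With a small enough constant in place of $C$, no estimator localizes CPs consistently over all such signals \cite{WYR}. Our constants have not been optimized and are not meant as tuning advice.

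\noindent\textbf{Remark 4.} The signs of the jumps are arbitrary, so staircases are included. Condition \eqref{eq:snr} is imposed on each CP separately. One value of $\beta$ therefore handles tall narrow spikes and faint long steps in the same signal.

\section{Extension to Images}\label{sec:images}
In two dimensions, a light strip of pixels can be attached to a heavy region, which keeps it stable at all scales. Many parallel strips then form a false staircase that continuation never removes.

\begin{theorem}\label{thm:grid}
For infinitely many $n$ there is a nonconstant image $y$ on a rectangular four-neighbor grid with $n$ pixels for which the following holds. Every $x^j$ produced by Algorithm~\ref{alg} is a strict local minimizer of $F_{\sigma_j}$ with the same jumps as $y$, and $F_0(x^J)\ge c\,n^{1/26}\,\OPT$.
\end{theorem}

The failure can be repaired by rounding to a randomly shifted grid of levels, a device familiar from metric labeling \cite{GT}. Let $\vartheta_0,\dots,\vartheta_J$ be independent and uniform on $[0,1)$, and let $\tau_j=\sigma_j\ln(J+1)$. Starting from the same $x^0$, set
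\begin{equation}\label{eq:dither}
\tilde x^j_i=\tau_j\big\lfloor x^j_i/\tau_j+\vartheta_j\big\rfloor,\qquad x^{j+1}=\T_{\sigma_{j+1}}\tilde x^j .
\end{equation}
Each stage after the convex one now consists of a single weighted $\ell_1$ mean filter.

\begin{theorem}\label{thm:dither}
Let $\hat x$ be whichever of $\tilde x^J$ and the best constant fit has the smaller $F_0$. On every graph, for all $y$ and $\beta$,
\[
\mathbb E\,F_0(\hat x)\le C\log n\,\log\log n\cdot\OPT .
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}
In one dimension, the exponential penalty can be taken past the convexity limit without giving up guarantees. Every descent run approximates the $\ell_0$ minimum within $O(\log\log n)$, and Algorithm~\ref{alg} avoids stair-casing under a condition of optimal order. On images, plain continuation can fail by a polynomial factor, while its randomized version has a polylogarithmic expected factor. The inner iteration count and the exact worst-case factor of Algorithm~\ref{alg} on the chain remain open.

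\appendix
\emph{Further Notations}: Dividing $x$, $y$, and $\sigma$ by $\sqrt\beta$, we assume $\beta=1$. All scales are then powers of two, and we write $\lambda=1/\sigma$. Let $\bar x$ minimize $F_0$, and put $N=\|D\bar x\|_0$ and $r=y-\bar x$, so that $\OPT=\frac12\|r\|^2+N$.

The point $x'=\T_\sigma x$ is characterized by the existence of a \emph{flow} $u$ with
\begin{equation}\label{eq:kkt}
y-x'=D^Tu,\qquad |u_e|\le c_e,\qquad u_e=c_e\sgn z'_e\ \text{ if }z'_e\ne0 .
\end{equation}
On the chain, let $(i,q]=\{i+1,\dots,q\}$ and $u_0=u_n=c_0=c_n=0$. The first equation then says that the sum of $x'-y$ over $(i,q]$ equals $u_q-u_i$.

\subsection{Proofs of Lemma \ref{lem:stable} and Proposition \ref{prop:alg}}
By concavity, for all $v$,
\begin{equation}\label{eq:maj}
F_\sigma(v)\le G(v;x):=\tfrac12\|y-v\|^2+\sum_e\big[1-p_e+c_e(|(Dv)_e|-|z_e|)\big].
\end{equation}
At $v=x$ the two sides have the same value and directional derivatives, and $\T_\sigma x$ minimizes the strongly convex function $G(\cdot\,;x)$. Hence local minimizers are stationary. If $F_\sigma$ is strictly convex, its minimizer is the only stationary point.

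At a stationary point, the derivative of $F_\sigma$ along the indicator of a plateau $P$ vanishes, and the second derivative is $|P|-\lambda^2\sum_{\partial P}p_e$. This proves \eqref{eq:stable} for local minimizers and shows that the shift in line 4 exists. Summing \eqref{eq:kkt} over $P$ at a stable point gives $|P|\,|x_P-y_P|\le\lambda\sum_{\partial P}p_e\le\sigma|P|$.

The map $\T_\sigma$ is continuous, and $F_\sigma(\T_\sigma x)\le F_\sigma(x)-\frac12\|\T_\sigma x-x\|^2$. So the iterates stay in a compact sublevel set and their limit points are stationary. Stationary points with a given sign pattern of $z$ are critical points of a real analytic function on a subspace. Such a function has finitely many critical values on a compact set \cite{SS}. Each shift leads to a strictly smaller stationary value, so there are finitely many shifts. \hfill$\blacksquare$

\smallskip
We record two facts for later use. First, for a descent run put $E_j=F_{\sigma_j}(x^j)$, and let $A_j=\sum_ep_e(1-p_e)$ be evaluated at $x^j$ and $\sigma_j$. Then
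\begin{equation}\label{eq:rec}
E_0\le\OPT,\qquad E_{j+1}\le F_{\sigma_{j+1}}(x^j)=E_j+A_j,\qquad F_0(x^J)\le2E_J .
\end{equation}
The last inequality holds because \eqref{eq:stable} gives $p_e\le n\sigma_J^2\le\frac12$ at every jump of $x^J$.

Second, suppose a stationary point has a flow with $|u_e|<\lambda$ off its jumps. Then $F_\sigma$ grows linearly transversally to the subspace of signals that are constant on its plateaus. The point is therefore a strict local minimizer if it is one within that subspace. This is the case if $|P|>2\lambda^2\sum_{\partial P}p_e$ for all $P$, since the restricted Hessian is then positive definite.

\subsection{Proof of Theorem \ref{thm:chain}(a)}
Fix a power of two $M\in[2^{11}J,2^{12}J]$ and a stage $j$. Write $x=x^j$, $\sigma=\sigma_j$, and $h=x-\bar x$, so that $\|h\|^2\le4(E_j+\OPT)$. For a jump $e$ with left and right plateaus $P_-$ and $P_+$, put $[v]_e=v_{P_+}-v_{P_-}$. Then $\sum_e|[v]_e|\le2\|Dv\|_1$, and Lemma~\ref{lem:stable} gives $|z_e-[y]_e|\le2\sigma$. Define
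\[
b_e=\min\{1,\lambda|[\bar x]_e|\},\qquad B_j=\sum_{\text{jumps with }p_e>1/M}p_eb_e .
\]

Let $g_\nu$ minimize $\frac12\|r-g\|^2+\nu\|Dg\|_1$, let $m(\nu)$ be the minimum value, and put $\Theta(\nu)=\nu\|Dg_\nu\|_1$. We have $m(\nu)-m(\nu/2)\ge\Theta(\nu)/2$ and $0\le m\le\frac12\|r\|^2$. Telescoping, and using the optimality conditions for $g_\nu$, we get
\begin{equation}\label{eq:theta}
\sum_{k\in\mathbb Z}\Theta(2^k)\le\|r\|^2,\qquad |(r-g_\nu)_P|\le\frac{2\nu}{|P|}\quad\text{for every interval }P .
\end{equation}

Jumps with $p_e\le1/M$ contribute at most $E_j/M$ to $A_j$. Steps 1 and 2 treat the others.

\emph{Step 1: jumps with $1/M<p_e\le2^{-6}$.} Consider the class $\theta/2<p_e\le\theta$, where $\theta\in[2/M,2^{-6}]$ is a power of two. Let $g=g_{\theta\lambda/8}$. Both adjacent plateaus have length at least $\theta\lambda^2/2$, so $|[r-g]_e|\le\sigma$ by \eqref{eq:theta}. Also $|z_e|\ge4\sigma$, so $|[y]_e|\ge2\sigma$. As $y=\bar x+g+(r-g)$, it follows that $1\le b_e+\lambda|[g]_e|$. Summing over the class,
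\[
\sum p_e\le\sum p_eb_e+16\,\Theta(\theta\lambda/8).
\]

\emph{Step 2: jumps with $p_e>2^{-6}$.} Put $\chi_e=\sgn(z_e)\max(p_e-2^{-7},0)$ at every jump, and $\chi_0=\chi_n=0$. The jumps of this step contribute at most $2S$ to $A_j$, where $S=\lambda\sum_e\chi_ez_e$.

For a plateau $P=(e,e']$ let $\Delta_P=\chi_{e'}-\chi_e$. Summation by parts gives $\sum_e\chi_e[v]_e=-\sum_P\Delta_Pv_P$ for every $v$. Since $\chi_e$ is a nondecreasing 1-Lipschitz function of $u_e/\lambda$, we have $(u_{e'}-u_e)\Delta_P\ge\lambda\Delta_P^2$. Taking $v=x-y$ yields
\[
S+\lambda^2\sum_P\frac{\Delta_P^2}{|P|}\le\lambda\sum_e\chi_e[y]_e .
\]

Let $g=g_{2^{-12}\lambda}$. If $\chi_e\neq0$, then $|z_e|\le5\sigma$ and both adjacent plateaus have length at least $2^{-7}\lambda^2$. Hence $|[y]_e|\le7\sigma$ and $|[r-g]_e|\le\sigma$. Considering the cases $b_e<1$ and $b_e=1$ gives $|[\bar x]_e|\le8\sigma b_e+|[g]_e|$. We sum the term with $r-g$ by parts and apply \eqref{eq:theta}:
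\begin{equation}\label{eq:S}
S+\lambda^2\sum_P\frac{\Delta_P^2}{|P|}\le8B_j+4\lambda\|Dg\|_1+2^{-11}\lambda^2\sum_P\frac{|\Delta_P|}{|P|}.
\end{equation}

In the last sum, terms with $|\Delta_P|\ge\frac14$ are absorbed by the left side. If $0<|\Delta_P|<\frac14$, then $\lambda^2/|P|\le2^7$, and we claim that
\[
|\Delta_P|\le4\lambda\sum_{e\in\partial P}\chi_ez_e .
\]
If $p_e\le\frac34$ for all $e\in\partial P$, this follows from $\lambda|z_e|\ge1-p_e\ge\frac14$. Otherwise, $\chi_e$ and $\chi_{e'}$ have the same sign and both exceed $\frac14$ in magnitude. Then $|\Delta_P|=|p_e-p_{e'}|\le\lambda(|z_e|+|z_{e'}|)$, which again gives the claim. These terms therefore contribute at most $S/2$ to \eqref{eq:S}, and
\[
S\le16B_j+2^{15}\,\Theta(2^{-12}\lambda).
\]

Step 1 has at most $\log_2M$ classes. By \eqref{eq:theta}, we have shown
\begin{equation}\label{eq:A}
A_j\le E_j/M+33B_j+\alpha_j,\qquad \alpha_j\ge0,\qquad \sum_j\alpha_j\le C\|r\|^2\log M .
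\end{equation}

\emph{Step 3: bounding $B_j$.} If $N=0$ then $B_j=0$, so let $N\ge1$. Call the plateaus of $\bar x$ \emph{segments}. A segment is \emph{long} if its length is at least $\lambda^2/M$. Let $n_j$ be the number of samples outside long segments. A geometric sum for each segment gives
\begin{equation}\label{eq:short}
\sum_jMn_j\sigma_j^2\le\tfrac43(N+1).
\end{equation}

A sample $i$ is \emph{good} if it lies in a long segment and $|h_i|\le M\sigma$, and \emph{bad} otherwise. For a plateau $P$ of $x$ put
\[
\omega_P=\frac{\lambda}{|P|}\sum_{\text{bad }i\in P}(|h_i|+M\sigma).
\]
If $P$ has no good sample, then $\omega_P\ge1$. Otherwise, since $x$ is constant on $P$, the mean of $\bar x$ over the good samples of $P$ is within $\sigma\omega_P$ of $\bar x_P$. By \eqref{eq:stable},
\begin{equation}\label{eq:omega}
\sum_ep_e(\omega_{P_-}+\omega_{P_+})\le\sigma\sum_{\text{bad }i}(|h_i|+M\sigma)\le\frac{2\|h\|^2}{M}+2Mn_j\sigma^2 .
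\end{equation}

Now take a jump with $p_e>1/M$, so that $|z_e|\le M\sigma/2$. Call it \emph{exceptional} if $P_-\cup P_+$ contains an entire long segment that has a bad sample. Then $|h|\ge M\sigma/2$ on that whole segment, which contributes at least $M/4$ to $\|h\|^2$. A sample lies in $P_-\cup P_+$ for at most two jumps. So there are at most $8\|h\|^2/M$ exceptional jumps.

Suppose $e$ is not exceptional, and list the long segments that have a good sample in $P_-\cup P_+$. Any long segment between two of them lies in $P_-\cup P_+$ and is on the list too. Hence they are consecutive among all long segments. The values of $\bar x$ on successive ones differ by amounts $\delta\le3M\sigma$. The two means over good samples, when they exist, differ by at most the sum of these $\delta$. In all cases,
\[
b_e\le\omega_{P_-}+\omega_{P_+}+\sum\min(1,\delta/\sigma).
\]
A pair of consecutive long segments appears in this sum for at most two jumps, because $P_-\cup P_+$ must contain the last sample of its first member.

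As $j$ grows, segments only leave the family of long ones, and each departure creates at most one new consecutive pair. So at most $3N$ distinct pairs occur over all stages. For a fixed pair,
\[
\sum_{j:\ \delta\le3M\sigma_j}\min(1,\delta/\sigma_j)\le3+\log_2(3M).
\]
Together with \eqref{eq:short} and \eqref{eq:omega}, this gives $B_j\le10\|h\|^2/M+\alpha_j'$, where $\alpha_j'\ge0$ and $\sum_j\alpha'_j\le CN\log M$.

\emph{Step 4.} By \eqref{eq:rec}, \eqref{eq:A}, and $M\ge2^{11}J$,
\[
E_{j+1}\le(1+1/J)E_j+\OPT/J+\alpha_j+33\alpha_j' .
\]
Since $(1+1/J)^J\le3$, we obtain $F_0(x^J)\le2E_J\le C\log M\cdot\OPT$. Finally, $M=O(\log n)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:chain}(b)}
We first treat a collection of independent chains, called blocks. At each stage we give every block a strict local minimizer, so that the total cost satisfies the descent inequality strictly. We then concatenate the blocks with offsets $0,Y,2Y,\dots$ As $Y\to\infty$, each connecting edge contributes a term that tends locally uniformly to 1. For large $Y$, nearby local minimizers of the full objective therefore form a descent run. In this proof, $E_j$ omits the connecting edges.

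A block consists of $L$ samples equal to $a$ followed by $L$ zeros, where $La^2\ge3$. Its \emph{idle} state has the correct mean and a single jump at the true position. The size $t$ of this jump minimizes $\frac L4(a-t)^2+1-e^{-\lambda t}$ over $[a/2,a]$. The derivative is positive at $a$. It is negative at $a/2$, because $\lambda e^{-\lambda a/2}<3/(4a)$. So the minimum is interior, and it is strict by analyticity. The flow is at most $\lambda e^{-\lambda t}<\lambda$ in magnitude. The idle state is thus a strict local minimizer, of cost at most 1.

Let $m$ be large and $L_*=128\sigma_{2m}^{-2}$. We use three kinds of blocks.

\emph{Starters.} There are $20m$ blocks with $L=1$ and $a=9/5$. At stage $m-1$ their idle cost exceeds $0.99$. From stage $m$ on we use the constant fit, a strict local minimizer of cost $0.81$.

\emph{Storage.} One block has $L=L_*$ and $a=1$. For $j\ge m$ and any integer $0\le d\le m^2$, it has a strict local minimizer near the two-plateau least squares fit whose jump is displaced by $d$. Indeed, the first two derivatives of the penalty at that jump are $o(1)$ as $m\to\infty$, and the flow is at most $d+o(1)<\lambda$ in magnitude. The cost is $1+d/2+o(1)$.

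\emph{Pumps.} For $i=1,\dots,2m$ there is a block with $L=L_*$ and $a=\sigma_i$. It is \emph{active} at stage $j$ if $m\le j\le2m$ and $16\le a/\sigma_j\le m$, and idle otherwise. The active state has three plateaus. The middle one has $\lambda^2/8$ samples, of which $\lambda/(2a)$ have data value $a$. The three values minimize the cost over the box
\[
|v_1-a|\le\sigma/100,\qquad3\sigma\le v_2\le4\sigma,\qquad|v_3|\le\sigma/100 .
\]
In this box the two jumps have $p\le e^{-11}$ and $p'\in[e^{-4.01},e^{-2.99}]$. The derivative in $v_2$ is $\lambda(\lambda v_2/8-\frac12+p'-p)$, which is negative at $3\sigma$ and positive at $4\sigma$. The outer plateaus are longer than $100\lambda^2$, so the minimum is interior in $v_1$ and $v_3$ too. We have $2(p+p')<\frac18$, and the flow is at most $\lambda(\frac12+p)$ in magnitude. So this is a strict local minimizer. Its cost is at most $3+a/(4\sigma)$, and it contributes at least $1/60$ to $A_j$.

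Before stage $m$ all blocks are idle. Descent holds because idle states minimize over a fixed set. It is strict, because a jump size $t$ is stationary for both $\lambda$ and $2\lambda$ only if $\lambda t=\ln2$, which cannot hold in all blocks at once. Also $E_{m-1}\ge19.8m$.

For $j\ge m$, starters and pumps together cost at most $16.2m+3m$. By choosing $d$, we can place $E_j$ in any interval of length one inside $[19.5m,m^2/3]$. For $m\le j<2m$, the active pumps give $A_j\ge\Gamma:=(\log_2m-4)/60$. Choose $E_m\in[19.5m,19.5m+1]$, and then
\[
E_{j+1}-E_j\in[\Gamma-2,\Gamma-1]\quad(m\le j<2m),\qquad E_{j+1}-E_j\in[-2,-1]\quad(2m\le j<J).
\]
Here $n=\Theta(m4^m)$ and $J=2m+O(\log m)$, so these choices stay in the permitted range. All descent inequalities are strict, and $E_J\ge cm\log m$. The concatenated data have $O(m)$ jumps, so $\OPT=O(m)$. Since $F_0\ge F_{\sigma_J}$, the claim follows. \hfill$\blacksquare$

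\subsection{Proof of Proposition \ref{prop:tree}}
By \eqref{eq:rec} it suffices to show $A_j\le8\,\OPT$. Let $x=x^j$ and $h=x-\bar x$. Call a plateau of $x$ \emph{clean} if $\bar x$ is constant on it. At most $N$ plateaus are not clean. In a tree, at most $N$ edges join two such plateaus. These edges and the jumps of $\bar x$ contribute at most $2N$ to $A_j$.

If $P$ is clean and $|h_P|\ge2\sigma$, Lemma~\ref{lem:stable} gives $|r_P|\ge\sigma$. Hence $\sum_{\partial P}p_e\le\sigma^2|P|\le\sum_{i\in P}r_i^2$. The jumps incident to such plateaus contribute at most $\|r\|^2$.

Every remaining jump has $\bar z_e=0$ and an endpoint with $|h_i|<2\sigma$. Let $\psi$ be $h$ clipped to $[-3\sigma,3\sigma]$. The product $u_e(D\psi)_e$ is at least $p_e(1-p_e)$ at these jumps, is nonnegative whenever $\bar z_e=0$, and is always at least $-6$. Moreover,
\[
\langle u,D\psi\rangle=\langle r-h,\psi\rangle\le\langle r,\psi\rangle-\|\psi\|^2\le\|r\|^2/4 .
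\]
So the remaining jumps contribute at most $6N+\|r\|^2/4$. In total, $A_j\le8N+\frac54\|r\|^2\le8\,\OPT$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:cp}}
The Gaussian statement is a union bound over at most $n^2$ intervals, each of which fails with probability at most $n^{-3}$. We prove the deterministic statement by exhibiting a property that all iterates retain.

Let $\gamma=10^{-2}$ and $\eta=10^{-4}$. Let $s_k$ be the power of two with $\gamma/2<a_k/s_k\le\gamma$. At scale $\sigma$, call the $k$th CP \emph{free} if $\sigma\ge s_k$, \emph{locking} if $\sigma=s_k/2$, and \emph{locked} if $\sigma\le s_k/4$. Its \emph{core} is the set of edges $i$ with
\[
|i-t_k|\le R_k:=\tfrac32\min(\sigma^{-2},s_k^{-2}).
\]
We have $R_k\le1/a_k^2\le L_k/500$, so the cores are disjoint. Call $x$ \emph{admissible} at scale $\sigma$ if the following hold.
\begin{enumerate}
\item[(i)] $|z_i|\le\eta\sigma$ outside the cores.
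\item[(ii)] $|z_i|\le4\gamma\sigma$ in the cores of free and locking CPs.
\item[(iii)] The core of a locking CP contains at most two jumps, and that of a locked CP at most one. In both cases it contains a jump $q_k$ with $|z_{q_k}|\ge0.45a_k$.
\end{enumerate}

Let $x$ be admissible and $x'=\T_\sigma x$. If CP $k$ is not free, put $\alpha=a_k/s_k$. Then $c_{q_k}\le\lambda e^{-0.9\alpha}\le\lambda(1-0.89\alpha)$ and $a_kR_k\le0.75\alpha\lambda$. Thus
\begin{equation}\label{eq:pin}
c_{q_k}+a_kR_k\le(1-7\eta)\lambda .
\end{equation}

\emph{Step 1: one-sided estimates.} Suppose $z_i'>0$ and $i<q\le n$. Let $q'$ be the first downward jump of $x'$ after $i$ and before $q$, or $q'=q$ if there is none. Then $x'\ge x'_{i+1}$ on $(i,q']$, and \eqref{eq:kkt} gives
\begin{equation}\label{eq:basic}
(q'-i)\,x'_{i+1}\le\sum_{l\in(i,q']}y_l-c_i+c_q\mathbf 1\{q'=q\}.
\end{equation}
Combining this with \eqref{eq:noise} gives two estimates.

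(E1) Suppose $c_i\ge\lambda/2$, $x^*\le\mu$ on $(i,q]$, and $q-i\ge\rho\lambda^2$ with $\rho\ge1$. Then
\[
x'_{i+1}\le\mu+\varepsilon\sigma+|z_i|/\rho .
\]
For $q'<q$, use $\varepsilon\sqrt m-c_i\le m\varepsilon^2/(4c_i)$ with $m=q'-i$. For $q'=q$, use $c_q-c_i\le\lambda^2|z_i|$. If $q=n$, then $c_q=0$, so no length condition is needed and the last term can be dropped.

(E2) Suppose $c_i\ge(1-\eta)\lambda$ and $q=q_k$ for a CP that is not free. Suppose also that $x^*\le\mu$ on $(i,q]$, apart from at most $R_k$ samples where $x^*\le\mu+a_k$. By \eqref{eq:pin},
\[
x'_{i+1}\le\mu+\max_{1\le m\le q-i}\frac{\varepsilon\sqrt m-6\eta\lambda}{m}\le\mu+\varepsilon\sigma .
\]

Reversing the index order and the signs gives the matching lower bounds on $x_i'$, and the analogous bounds at downward jumps.

\emph{Step 2: edges outside the cores.} Let $i$ be such an edge, inside a true segment of level $\mu$, with $z'_i\ne0$. On each side of $i$, apply (E2) if the nearest CP on that side is not free. Otherwise, apply (E1) up to that CP, with $\rho\ge\frac32$, or up to the end of the chain. If both neighboring CPs are free, the segment is longer than $16\lambda^2$, so $\rho\ge8$ on one side. As $\frac23+\frac18<0.8$,
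\begin{equation}\label{eq:out}
|z'_i|\le2\varepsilon\sigma+0.8|z_i|\le0.85\eta\sigma,\qquad|x'_i-\mu|\le\eta\sigma,\qquad|x'_{i+1}-\mu|\le\eta\sigma .
\end{equation}

\emph{Step 3: cores of free and locking CPs.} Here $a_k\le2\gamma\sigma$, so $L_k-R_k\ge8\lambda^2$. Apply (E1) up to $t_{k-1}$ and $t_{k+1}$. Use the larger of the two levels at $t_k$ for the upper bound, and the smaller for the lower bound. For each edge $i$ of the core,
\begin{equation}\label{eq:in}
|z'_i|\le a_k+2\varepsilon\sigma+|z_i|/4\le3.5\gamma\sigma .
\end{equation}

\emph{Step 4: no new jump appears in the core of a CP that is not free.} Suppose $i$ is in this core, with $z_i=0$ and $z_i'\ne0$. By symmetry, assume $z_i'>0$ and $i<q_k$. Let $\mu$ be the smaller of the two levels at $t_k$. Since $q_k-i\le2R_k\le\lambda^2$, the first inequality in (E2) gives $x'_{i+1}\le\mu-5\eta\sigma$. On the other hand, $x^*\ge\mu$ on $(t_{k-1},i]$. The leftward estimate used in Step 2 therefore gives $x_i'\ge\mu-\varepsilon\sigma$. This contradicts $z_i'>0$.

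\emph{Step 5: the total jump in a core.} We claim that, if $\sigma\le s_k$,
\begin{equation}\label{eq:total}
\Big|\sum_{i\in\text{core }k}z'_i-z^*_{t_k}\Big|\le a_k/25 .
\end{equation}
Let $v$ be the value of $x'$ just after the last edge of the core, and let $\mu$ be the true level on $(t_k,t_{k+1}]$. By symmetry it suffices to show $|v-\mu|\le a_k/50$. If $x'$ has a jump in this segment outside the cores, apply \eqref{eq:out} to the first one, and use $\eta\sigma\le a_k/50$.

Otherwise, let $e=q_k$ if CP $k$ is locked, and let $e$ be the last edge of its core if not. Likewise, let $e'$ be $q_{k+1}$ or the first edge of the next core, with $e'=n$ if $k=K$. By Step 4, $x'=v$ on $(e,e']$. We have $c_e\le1/a_k$: in the locked case $\lambda\exp(-0.45a_k\lambda)\le1/a_k$, and in the other cases $\lambda\le2\gamma/a_k$. The same reasoning applies at $e'$.

Put $L=t_{k+1}-t_k$. By \eqref{eq:snr}, each of $c_e$, $c_{e'}$, $a_kR_k$, and $a_{k+1}R_{k+1}$ is at most $\sqrt{L/500}$; the last is absent if $k=K$. Also $e'-e\ge L/2$. Summing $x'-y$ over $(e,e']$ gives
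\[
|v-\mu|\le\frac{8/\sqrt{500}+2\varepsilon}{\sqrt L}\le\frac{a_k}{50}.
\]

\emph{Step 6: invariance within a stage.} By Steps 2--5, $x'$ is admissible, with the better constants $0.85\eta$, $3.5\gamma$, and $0.48$. These conditions are closed, so they hold at limit points. A shift in line 4 creates no jump and changes each jump by at most $\varepsilon\sigma$, so its result is admissible. Hence a stage that starts at an admissible point ends at an admissible stable point $x$, for which $x'=x$.

\emph{Step 7: passing to $\sigma/2$.} For this $x$, \eqref{eq:out} gives $|z_i|\le10\varepsilon\sigma\le\eta\sigma/2$ outside the cores. In the core of a free CP, \eqref{eq:in} gives $|z_i|\le\frac43(\gamma+2\varepsilon)\sigma\le2\gamma\sigma$. Cores do not shrink, so (i) and (ii) hold at scale $\sigma/2$.

By (ii) and \eqref{eq:stable}, consecutive jumps in a free or locking core are at least $1.8\lambda^2$ apart. If $\sigma=s_k$, the core has diameter at most $3\lambda^2$ and contains at most two jumps. If $\sigma=s_k/2$, its diameter is at most $\frac34\lambda^2$ and it contains at most one. With \eqref{eq:total}, this gives (iii) at scale $\sigma/2$.

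\emph{Step 8: the first and last stages.} We may prepend stages with larger $\sigma$, until all CPs are free, and start them from the admissible point $0$. This does not change $x^0$, which is the only stationary point of $F_{\sigma_0}$. By induction, $x^J$ is admissible.

At stage $J$ we have $\lambda^2\ge2n$, so all CPs are locked by \eqref{eq:snr}. Also $\varepsilon\sqrt m<6\eta\lambda$ for all $m\le n$. Suppose there is an upward jump $i$ outside the cores. Then (E2), or \eqref{eq:basic} at an end of the chain, gives $x^J_{i+1}<\mu<x^J_i$, which is impossible. Downward jumps are excluded in the same way. So there is exactly one jump in each core and none elsewhere. The stated bounds follow from $R_k\le1/a_k^2$ and \eqref{eq:total}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:grid}}
\emph{The image.} Let $k$ be large, $a=k^{-2}$, $W=k^8$, $H=k^{10}$, and $V=k^{16}$. The rows are $-H+1,\dots,H$ and the columns are $-V+1,\dots,V$, so $n=4k^{26}$. Let $Q$ be the square with rows and columns in $\{1,\dots,H\}$. Let $P_0$ consist of all columns $\le0$. For $1\le m\le k$, the region $P_m$ is the union of
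\begin{itemize}
\item a \emph{strip}: columns $2m-1$ and $2m$, in the rows $\le0$;
\item a \emph{wire}: column $2m$, in the rows $1,\dots,(k-m+1)(W+1)$;
\item a \emph{room}: columns $2m,\dots,2m+W-1$, in the last $W$ rows of the wire.
\end{itemize}
The remaining pixels outside $Q$ form $P_{k+1}$, and the remaining pixels of $Q$ form the \emph{wall}. Set $y=ma$ on $P_m$ and $y=Y$ on the wall, where $Y$ is sufficiently large.

All these regions are connected and have at least $W^2$ pixels. Different $P_m$ do not touch inside $Q$. So $y$ has $Z=(k+1)H$ jumps of size $a$, all between horizontal neighbors in the rows $\le0$. It also has $O(H+k^2W)=O(H)$ jumps at the wall. Setting the strips to zero costs at most $k^3a^2H\le H$ in the data term and leaves $O(H)$ jumps. Thus $\OPT=O(H)$, while any signal with the same jumps as $y$ has $F_0\ge kH$.

Let $\delta=a/(4Z)$. Let $\mathcal X$ be the set of signals that are constant on each region and satisfy $\|x-y\|_\infty\le\delta$. We show that $\T_{\sigma_j}$ maps $\mathcal X$ into itself for $0\le j\le J$.

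\emph{A reference flow.} Orient horizontal edges to the right, and define $\xi$ on those in the rows $\le0$ as follows. Between columns $0$ and $2k+1$ it is 1. In $P_0$ it is the fraction of $P_0$ lying to the left of the edge. In $P_{k+1}$ it is the fraction of $P_{k+1}$ lying to the right. Within each of these two regions, the sum of $D^T\xi$ over a column is proportional to its number of pixels. Add vertical flows, of size at most $2H/V\le1$, to spread this sum evenly over the column. Elsewhere put $\xi=0$. Then $|\xi|\le1$, and $D^T\xi$ is constant on each region, with magnitude at most $1/V$.

\emph{Invariance.} Let $x\in\mathcal X$ and $\bar c=\lambda e^{-a\lambda}\le1/a$. Start from the flow $\bar c\,\xi$, and correct it on the jumps to the values $c_e\sgn(Dy)_e$. For large $Y$, the sum $\Lambda$ of the absolute corrections satisfies
\[
\Lambda\le3Z\delta\lambda^2e^{-a\lambda/2}\le9Z\delta/a^2 .
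\]
Next, add a flow on a spanning tree of each region, of size at most $\Lambda$, so that the total flow $u$ has $D^Tu$ constant on each region. Since $1-e^{-t}\ge te^{-t/2}$ and $3Z\delta<a$, we have $|u_e|\le\bar c+\Lambda<\lambda$ off the jumps. Moreover, for large $k$,
\[
\|D^Tu\|_\infty\le\frac1{aV}+\frac{9Z\delta}{a^2W^2}=O(\delta/k)\le\delta .
\]
So $y-D^Tu$ lies in $\mathcal X$ and has the same jump signs as $y$. By \eqref{eq:kkt}, it equals $\T_\sigma x$.

Iterating $\T_{\sigma_0}$ from $y$ shows that $x^0\in\mathcal X$. On $\mathcal X$ we have $2\lambda^2\sum_{\partial P}p_e\le6Z/a^2+1<W^2$. Hence each stationary point in $\mathcal X$ is a strict local minimizer, and line 4 is never used. All $x^j$ lie in $\mathcal X$, so $F_0(x^J)\ge kH\ge c\,n^{1/26}\,\OPT$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:dither}}
Let $E_j=F_{\sigma_j}(x^j)$, and condition on $x^j$. The rounding in \eqref{eq:dither} is unbiased and moves each entry by at most $\tau_j$. It leaves a jump at an edge $e$ with probability
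\begin{equation}\label{eq:round}
\min\Big(1,\frac{|z^j_e|}{\tau_j}\Big)\le\frac{1-e^{-|z^j_e|/\sigma_j}}{1-e^{-\tau_j/\sigma_j}}=\Big(1+\frac1J\Big)\big(1-e^{-|z^j_e|/\sigma_j}\big).
\end{equation}

Let $v_i$ be the point of $[\tilde x^j_i-\tau_j,\tilde x^j_i+\tau_j]$ nearest to $\bar x_i$. It lies between $\bar x_i$ and $x_i^j$, so $\|y-v\|^2\le\|y-x^j\|^2+\|r\|^2$. If $\bar z_e=0$, then $|(Dv)_e|\le|\tilde z^j_e|$. On the other $N$ edges, $|(Dv)_e|\le|\tilde z^j_e|+2\tau_j$. By \eqref{eq:maj} at scale $\sigma_{j+1}$,
\[
E_{j+1}\le G(x^{j+1};\tilde x^j)\le G(v;\tilde x^j)\le\tfrac12\|y-x^j\|^2+\|D\tilde x^j\|_0+\tfrac12\|r\|^2+\frac{2\tau_j}{\sigma_{j+1}}N .
\]
With \eqref{eq:round}, this gives
\[
\mathbb E\,E_{j+1}\le(1+1/J)\,\mathbb E\,E_j+4\ln(J+1)\,\OPT .
\]
Since $E_0\le\OPT$, we get $\mathbb E\,E_J\le CJ\ln(J+1)\,\OPT$.

The last rounding has variance at most $\tau_J^2/4$ per entry. So \eqref{eq:round} gives $\mathbb E\,F_0(\tilde x^J)\le2\,\mathbb E\,E_J+\ln^2(J+1)/16$. This proves the theorem if $\OPT\ge1$. If $\OPT<1$, then $N=0$ and the constant fit is optimal. \hfill$\blacksquare$

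\begin{thebibliography}{99}
\bibitem{RW} C.~R. Rojas and B. Wahlberg, ``On change point detection using the fused lasso method,'' arXiv:1401.5408, 2014.
\bibitem{SPB} I.~W. Selesnick, A. Parekh, and \.I. Bayram, ``Convex 1-D total variation denoising with non-convex regularization,'' \emph{IEEE Signal Process. Lett.}, vol.~22, 2015.
\bibitem{MRW} M. Malek-Mohammadi, C.~R. Rojas, and B. Wahlberg, ``A class of nonconvex penalties preserving overall convexity in optimization-based mean filtering,'' arXiv:1604.06589, 2016.
\bibitem{SCSA} M. Malek-Mohammadi, A. Koochakzadeh, M. Babaie-Zadeh, M. Jansson, and C.~R. Rojas, ``Successive concave sparsity approximation for compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
\bibitem{BZ} A. Blake and A. Zisserman, \emph{Visual Reconstruction}. MIT Press, 1987.
\bibitem{NNZC} M. Nikolova, M.~K. Ng, S. Zhang, and W.-K. Ching, ``Efficient reconstruction of piecewise constant images using nonsmooth nonconvex minimization,'' \emph{SIAM J. Imaging Sci.}, vol.~1, 2008.
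\bibitem{GSC} M. Grantham, X. Shi, and B. Clarke, ``Changepoint detection as model selection: A general framework,'' arXiv:2601.22481, 2026.
\bibitem{WLZ} Z. Wang, H. Liu, and T. Zhang, ``Optimal computational and statistical rates of convergence for sparse nonconvex learning problems,'' \emph{Ann. Statist.}, vol.~42, 2014.
\bibitem{HLS} E. Hazan, K.~Y. Levy, and S. Shalev-Shwartz, ``On graduated optimization for stochastic non-convex problems,'' in \emph{Proc. ICML}, 2016.
\bibitem{FKLW} F. Friedrich, A. Kempe, V. Liebscher, and G. Winkler, ``Complexity penalized M-estimation: Fast computation,'' \emph{J. Comput. Graph. Statist.}, vol.~17, 2008.
\bibitem{BVZ} Y. Boykov, O. Veksler, and R. Zabih, ``Fast approximate energy minimization via graph cuts,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~23, 2001.
\bibitem{FG} Z. Fan and L. Guan, ``Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs,'' \emph{Ann. Statist.}, vol.~46, 2018.
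\bibitem{WYR} D. Wang, Y. Yu, and A. Rinaldo, ``Univariate mean change point detection: Penalization, CUSUM and optimality,'' \emph{Electron. J. Statist.}, vol.~14, 2020.
\bibitem{VFLR} N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, ``Optimal change-point detection and localization,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{LSRT} K. Lin, J. Sharpnack, A. Rinaldo, and R.~J. Tibshirani, ``Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates,'' arXiv:1606.06746, 2016.
\bibitem{Nik} M. Nikolova, ``Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares,'' \emph{Multiscale Model. Simul.}, vol.~4, 2005.
\bibitem{GT} A. Gupta and \'E. Tardos, ``A constant factor approximation algorithm for a class of classification problems,'' in \emph{Proc. ACM STOC}, 2000.
\bibitem{SS} J. Sou\v{c}ek and V. Sou\v{c}ek, ``Morse--Sard theorem for real-analytic functions,'' \emph{Comment. Math. Univ. Carolin.}, vol.~13, 1972.
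\end{thebibliography}

\end{document}
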